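\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\Pprod}{\mathcal{P}_{\otimes}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Functional Decompositions That Avoid Extrapolation Must Misattribute Differences Between Populations: Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

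\begin{abstract}
To explain why a mean outcome differs between two populations, an analyst can split each population's regression function into additive components and compare them one by one. Such a comparison misattributes if it reports a difference when the two regression functions are equal. Quintero et al.\ (2025) showed, for discrete covariates and under a smoothness assumption, that only decompositions that ignore the covariate distribution never misattribute. They conjectured the same for continuous covariates. We prove a quantitative form of their theorem on any covariate space and with no smoothness, which settles the conjecture. A decomposition that ignores the covariate distribution must extrapolate, so we then find the least misattribution that is compatible with limited extrapolation. Suppose the log density ratio of the two populations varies by at most $\eta$, and rare covariate values may have at most $C$ times their share of influence. For covariates with $N$ levels, the least worst-case net misattribution of a decomposition that is linear in the regression function is asymptotically $2\tanh\bigl(\frac{\eta}{4}\frac{\log N}{\log(NC)}\bigr)$. For continuous covariates, no linear decomposition improves on functional ANOVA in any component, however large $C$ is. Nonlinear decompositions do improve on it: in both settings their optimal value is asymptotically $\eta/\log C$, and an explicit method based on quantiles attains it.
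\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Motivating Examples.}
\begin{enumerate}
\item A regulator asks each hospital to publish a breakdown of its readmission risk into a baseline, an effect of age, an effect of diagnosis, and their interaction. Two hospitals with the same risk function and similar patients should publish similar numbers. Each hospital's numbers should also depend very little on what its model predicts for diagnoses it almost never sees. Can the regulator have both?
\item A school district finds that its method for breaking down test scores shows gaps between schools whose fitted models are identical. The district will accept some error of this kind, and it will let unusual students count somewhat more than their numbers warrant. How far can the error be reduced, and by which method?
\end{enumerate}

The Kitagawa-Oaxaca-Blinder (KOB) decomposition \citep{kitagawa,oaxaca,blinder} compares populations through the coefficients of linear regressions. \citet{quintero2025} extend it to nonlinear regressions by comparing the components of a functional decomposition, such as functional ANOVA (FANOVA) or Accumulated Local Effects (ALE). They find that both methods can report a change in $Y\mid X$ when only the distribution of $X$ has changed. Their main theorem explains why. For discrete covariates, a decomposition with a bounded second derivative in the covariate distribution avoids misattribution if and only if it does not depend on that distribution. They leave the continuous case as a conjecture. They also leave open how to reconcile this conclusion with the need to use the covariate distribution in order to avoid extrapolation.

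We first strengthen their theorem. On any covariate space, and with no regularity in the distribution, a decomposition that varies by $D$ across distributions misattributes by at least $D/(3n^2)$ in the worst case over populations within total variation distance $1/n$. This bound is sharp up to the factor $3$, and it implies the conjecture.

That argument is elementary, and it does not yet answer the questions in our examples. Our main results determine how much misattribution is forced by a limit on extrapolation. Table~\ref{tab:results} lists the answers, each of which comes with a method that attains it. In the continuous case we show more: every linear decomposition that avoids extrapolation reproduces, on suitable inputs, each error that FANOVA makes with independent covariates.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Decompositions & Covariates with $N$ levels & Continuous covariates\\
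\midrule
Linear in the model & $\sim 2\tanh\Bigl(\dfrac{\eta}{4}\,\dfrac{\log N}{\log (NC)}\Bigr)$ as $N\to\infty$ & exactly $2\tanh(\eta/4)$\\[3mm]
Unrestricted & $\sim\eta/\log C$ as $C\to\infty$ & $\sim\eta/\log C$ as $C\to\infty$\\
\bottomrule
\end{tabular}
\caption{Least worst-case net misattribution of a $C$-stable decomposition in $d$ covariates, with $C\ge 2^{d+2}$, for populations at distance at most $\eta$. The terms are defined in Section~\ref{sec:framework}. The value for FANOVA is $2\tanh(\eta/4)$.}
\label{tab:results}
\end{table}

Section~\ref{sec:related} fixes notation and reviews earlier work, and Section~\ref{sec:framework} defines our measures of misattribution and extrapolation. Section~\ref{sec:general} gives the general characterization. Sections~\ref{sec:linear} and~\ref{sec:nonlinear} treat linear and nonlinear decompositions. Section~\ref{sec:conclusion} describes what remains open. The longer proofs are in the appendices.

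\section{Related work and notation}
\label{sec:related}

\subsection{Notation}

Except in Section~\ref{sec:general}, the covariate space is $\mathcal X=\mathcal I^d$. In the \emph{discrete setting}, $\mathcal I=[N]=\{1,\dots,N\}$ with $N\ge2$. In the \emph{continuous setting}, $\mathcal I=[0,1]$. A \emph{model} is a continuous function $f:\mathcal X\to\mathbb R$. Capital letters $H,K,P,Q$ denote covariate distributions, and lowercase letters denote their densities with respect to counting or Lebesgue measure. We write $\mP$ for the distributions with a continuous, strictly positive density, and $\Pprod$ for the product distributions in $\mP$.

For $S\subseteq[d]$, the marginals on $S$ and on its complement are $K_S$ and $K_{-S}$. The $j$th marginal is $K_j$. We write $\|H-K\|_1=2\sup_A|H(A)-K(A)|$ and $\sigma(t)=1/(1+e^{-t})$. Identities between components are understood almost everywhere.

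\subsection{The KOB decomposition and misattribution}

An additive decomposition $\mL$ represents a model as $f=\sum_{S\subseteq[d]}\mL(f,K,S)$. Given models $f^H$ and $f^K$ for two populations, \citet{quintero2025} assign the amount $\E_H[\mL(f^K,K,S)-\mL(f^H,H,S)]$ to the dependence of $Y\mid X$ on the covariates in $S$. When $f^H=f^K=f$, this amount is
\begin{equation}
\label{eq:delta}
\Delta(\mL,f,H,K,S)=\E_H\bigl[\mL(f,K,S)-\mL(f,H,S)\bigr],
\end{equation}
and any nonzero value is a \emph{misattribution}. Their discrete characterization is their Theorem~4 and Corollary~1, and its continuous analogue is their Conjecture~2.

Later work addresses other aspects of the problem. \citet{quintero2026} show that the choice of reference group can reverse the conclusions of a KOB analysis. \citet{koh} allocates the covariate effect among covariates, while keeping the $Y\mid X$ effect as a single aggregate. Even for linear regression, the breakdown of that aggregate depends on normalization \citep{oaxacaransom}, so we also examine whether recentering the components helps. The impossibility theorems of \citet{bilodeau} concern a different task, inferring the local behavior of one model from feature attributions.

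\subsection{FANOVA and ALE}

For a product distribution $P$, the FANOVA components \citep{hoeffding,hooker} are
\begin{equation}
\label{eq:fanova}
\mF(f,P,S)(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\int f(x_U,y_{-U})\,P_{-U}(dy_{-U}).
\end{equation}
Equivalently, one subtracts the $P_j$-mean in each coordinate $j\in S$ and takes the $P_j$-mean in each other coordinate. The components sum to $f$, and the component for $S$ integrates to zero against $P_j$ for every $j\in S$. \citet{hooker} extends FANOVA to dependent covariates, and \citet{borgonovo} study it when several input distributions are plausible. Under independence, the main effects of ALE \citep{apley} agree with those in \eqref{eq:fanova}.

\subsection{Overlap and tempering}

If $h$ and $k$ are positive on the same set, Hilbert's projective distance is
\[
\rho(H,K)=\sup\log(h/k)-\inf\log(h/k),
\]
with both extrema over that set. The bound $\rho(H,K)\le\eta$ is an overlap condition: it implies $e^{-\eta}\le h/k\le e^\eta$. For product distributions, $\rho(H,K)=\sum_j\rho(H_j,K_j)$. The odds of any event under $H$ and under $K$ differ by a factor of at most $e^{\rho(H,K)}$. Since $\max_t\{\sigma(t+a)-\sigma(t)\}=\tanh(a/4)$ for $a\ge0$, this gives the known inequality
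\begin{equation}
\label{eq:tanh}
\|H-K\|_1\le 2\tanh\bigl(\rho(H,K)/4\bigr);
\end{equation}
see \citet{cohen}.

Our discrete construction raises probabilities to a power. It is a truncated form of the power mechanism of \citet{epasto}, which derives from the exponential mechanism of \citet{mcsherry}. \citet{epasto} prove Lipschitz lower bounds, logarithmic in the number of options, for maps that approximate a maximum. Our constraint is different, since it bounds the weights by a multiple of the input distribution.

Our lower bounds for linear decompositions use random weights whose logarithms have an exponential profile. The invariance of such profiles under independent random shifts is familiar from competing particle systems and Poisson-Dirichlet laws \citep{ruzmaikina,arguin}. We prove the finite versions that we need.

\section{Measuring misattribution and extrapolation}
\label{sec:framework}

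A decomposition that puts all of $f$ in the component $S=[d]$ never misattributes, but it explains nothing. Except in Section~\ref{sec:general}, we exclude such methods with the following assumption.

\begin{assumption}
\label{ass:basic}
For every model $f$ and every $K\in\Pprod$:
\begin{enumerate}
\item $\mL(f,K,S)$ is an integrable function of $x_S$ alone, and $\sum_S\mL(f,K,S)=f$.
\item If $f$ does not depend on $x_j$, then $\mL(f,K,S)=0$ for every $S$ containing $j$.
\end{enumerate}
\end{assumption}

We call $\mL$ \emph{linear} if each map $f\mapsto\mL(f,K,S)$ is linear. FANOVA and ALE are linear. We assume nothing about the dependence of $\mL$ on $K$, not even measurability.

\begin{definition}
\label{def:M}
For $\eta>0$, the worst-case misattribution of $\mL$ in component $S$ is
\[
\M(\mL,S,\eta)=\sup\bigl\{|\Delta(\mL,f,H,K,S)|:\ \|f\|_\infty\le1,\ H,K\in\Pprod,\ \rho(H,K)\le\eta\bigr\}.
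\]
\end{definition}

The terms \eqref{eq:delta} sum to zero over $S$. Hence $\M(\mL,\emptyset,\eta)$ is also the worst-case size of the total assigned to all nonempty sets of covariates. We call it the \emph{net misattribution}.

To measure extrapolation, we ask how much the components can change when the model is altered only at rare values of one covariate. A \emph{slab} is a set $\{x:x_j\in A\}$ with $j\in[d]$ and $A\subseteq\mathcal I$ measurable.

\begin{definition}
\label{def:stable}
For $\delta>0$, let $\omega_{\mL}(\delta)$ be the supremum of
\[
\E_K\bigl|\mL(f,K,S)-\mL(g,K,S)\bigr|
\]
over all $S$, all $K\in\Pprod$, and all models $f,g$ with values in $[-1,1]$ that agree outside a slab of $K$-probability at most $\delta$. We call $\mL$ \emph{stable} if $\omega_\mL$ is finite and $\omega_\mL(\delta)\to0$ as $\delta\to0$. We call it \emph{$C$-stable} if $\omega_\mL(\delta)\le C\delta$ for all $\delta$.
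\end{definition}

Stability is a weak requirement. It holds whenever the components are Lipschitz from $L^p(K)$ to $L^1(K)$, uniformly in $K$, for some finite $p$. Using only slabs and product distributions makes our lower bounds stronger. Remark~\ref{rem:dependent} explains what our constructions guarantee for other sets and for dependent covariates.

\begin{example}[FANOVA]
\label{ex:fanova}
FANOVA is $2^{d+1}$-stable. In both settings,
\begin{equation}
\label{eq:fanovavalue}
\M(\mF,S,\eta)=\Bigl(2\tanh\frac{\eta}{4s}\Bigr)^{s},\qquad s=\max\{|S|,1\}.
\end{equation}
The calculation is in Appendix~\ref{app:fanova}.
\end{example}

\section{Which decompositions never misattribute?}
\label{sec:general}

The discrete characterization of \citet{quintero2025} assumes that $K\mapsto\mL(f,K,S)$ has a bounded second derivative on the open simplex. Their Conjecture~1 states that generalized FANOVA satisfies this assumption, and that it misattributes for every nonconstant $f$. The second claim holds because $\Delta=\E_Kf-\E_Hf$ when $S=\emptyset$. The first claim fails, which is one reason to remove the assumption.

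\begin{example}[Generalized FANOVA has an unbounded second derivative]
Let $f(x)=x_1x_2$ on $\{0,1\}^2$, and let $g$ be its interaction component under the cell probabilities $k_{ab}$. Since $g$ is orthogonal to all functions of one covariate, $k_{ab}\,g(a,b)=c(-1)^{a+b}$ for some $c$. Since $f-g$ is additive, $\sum_{a,b}(-1)^{a+b}g(a,b)=1$. Therefore
\[
g(0,0)=\frac{k_{00}^{-1}}{\sum_{a,b}k_{ab}^{-1}}.
\]
Let $k_{00}\to0$ with $k_{01}=\theta k_{00}$ and $k_{10}=k_{11}$. For every $\theta>0$ the distribution tends to the same boundary point, but $g(0,0)\to\theta/(1+\theta)$. A bounded second derivative would make $g(0,0)$ Lipschitz on the open simplex, and would force these limits to agree.
\end{example}

Now let $\mQ$ be any convex set of probability measures on any measurable space. Fix $f$ and $S$, and suppose only that each $\ell_K=\mL(f,K,S)$, $K\in\mQ$, is integrable under every member of $\mQ$, so that \eqref{eq:delta} is defined. Abbreviate \eqref{eq:delta} to $\Delta(H,K)$, and put
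\[
D=\sup_{K,K',Q\in\mQ}\bigl|\E_Q[\ell_{K'}-\ell_K]\bigr|,
\qquad
m(t)=\sup\bigl\{|\Delta(H,K)|:H,K\in\mQ,\ \|H-K\|_1\le2t\bigr\}.
\]
Thus $D$ measures dependence on the distribution, and $m(t)$ measures misattribution between nearby populations. Either may be infinite.

\begin{theorem}[General characterization]
\label{thm:general}
For every integer $n\ge1$,
\[
\frac{D}{n(3n-1)}\le m(1/n)\le D.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:delta}. For $n=1$, the lower bound follows from the identity
\begin{equation}
\label{eq:three}
\E_Q[\ell_{K'}-\ell_K]=\Delta(Q,K')-\Delta(Q,K).
\end{equation}
Let $n\ge2$, write $m=m(1/n)$, and fix $K,K',Q\in\mQ$. Put $K^i=(1-\frac in)K+\frac inK'$. For $0\le i<n$, put
\[
B^i=\Bigl(1-\frac{i}{n-1}\Bigr)K+\frac{i}{n-1}K',\qquad
H^i=\frac{n-1}{n}B^i+\frac1nQ,\qquad g_i=\ell_{K^{i+1}}-\ell_{K^i}.
\]
Replacing $Q$ by $K$ or $K'$ in the definition of $H^i$ gives $K^i$ or $K^{i+1}$. These three distributions are therefore pairwise within $2/n$ in $\|\cdot\|_1$. By \eqref{eq:three},
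\[
|\E_{H^i}g_i|\le2m,\qquad |\E_{K^i}g_i|\le m,\qquad|\E_{K^{i+1}}g_i|\le m.
\]
Since $\frac in\le\frac i{n-1}\le\frac{i+1}n$, the distribution $B^i$ is a mixture of $K^i$ and $K^{i+1}$, so $|\E_{B^i}g_i|\le m$. Now $Q=nH^i-(n-1)B^i$ gives $|\E_Qg_i|\le(3n-1)m$. Summing over $i$ completes the proof.
\end{proof}

\begin{corollary}
\label{cor:conjecture}
Let $\mQ$ consist of all positive mass functions on a countable set, or of all continuous positive densities on a compact subset of $\mathbb R^d$. Then $D=\sup_{K,K'}\|\ell_{K'}-\ell_K\|_{L^\infty}$, and the following are equivalent:
\begin{enumerate}
\item $\Delta(H,K)=0$ for all $H,K\in\mQ$.
\item $\liminf_{n\to\infty}n^2m(1/n)=0$.
\item $\mL(f,H,S)=\mL(f,K,S)$ almost everywhere, for all $H,K\in\mQ$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly $D\le\sup\|\ell_{K'}-\ell_K\|_{L^\infty}$. Conversely, suppose $D<\infty$ and let $g=\ell_{K'}-\ell_K$. In the countable case, mix a point mass with a vanishing multiple of a fixed member of $\mQ$ to get $|g|\le D$. In the compact case, $\int(D\pm g)q\ge0$ for every continuous $q>0$, and hence for every continuous $q\ge0$. Thus $|g|\le D$ almost everywhere. By Theorem~\ref{thm:general}, each of the three statements is equivalent to $D=0$.
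\end{proof}

The compact case proves Conjecture~2 of \citet{quintero2025} without its continuity, measurability, or differentiability hypotheses. The finite case contains their Theorem~4, because a differentiable map is constant on the open simplex exactly when its Jacobian has the form $\mathbf c\ind^T$. The quadratic order in Theorem~\ref{thm:general} cannot be improved, as the quadratic scoring rule \citep{savage} shows.

\begin{example}[Sharpness]
Take $\mQ=\mP$ on $[0,1]^2$ and $\mu_K=\E_KX_1$. Let $\mL(f,K,\{1\})(x)=2\mu_Kx_1-\mu_K^2$, and put the rest of $f$ in the component $\{1,2\}$. For $S=\{1\}$ we have $\Delta(H,K)=-(\mu_H-\mu_K)^2$. Hence $m(t)\le t^2$, while $D=1$.
\end{example}

\section{How much must a linear decomposition misattribute?}
\label{sec:linear}

We now require stability and minimize misattribution. The answer for linear decompositions depends on how many values each covariate can take.

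\subsection{The discrete setting}

FANOVA under the uniform distribution never misattributes, and FANOVA under $K$ is stable. We interpolate between them by tempering. For $N\ge8$ and $C\ge2^{d+2}$, set
\begin{equation}
\label{eq:temper}
C_1=\frac{C}{2^{d+2}},\qquad \tau=\frac1{N\log N},\qquad
\beta=\frac{\log(1/\tau)}{\log(C_1/\tau)},\qquad
R^K_j(c)\propto\bigl(k_j(c)^\beta-\tau\bigr)_+ .
\end{equation}
\emph{Tempered FANOVA} is the decomposition $\mL^{\mathrm{temp}}(f,K,S)=\mF(f,\bigotimes_jR_j^K,S)$.

\begin{theorem}[Discrete linear decompositions]
\label{thm:discrete}
Fix $d\ge1$ and $\eta>0$, and let $\alpha=\log N/\log(NC)$. As $N\to\infty$, uniformly over $C\ge2^{d+2}$,
\[
\inf_{\mL\text{ linear and $C$-stable}}\M(\mL,\emptyset,\eta)=(1+o(1))\,2\tanh(\alpha\eta/4).
\]
The lower bound also holds for every main effect $S=\{j\}$. Tempered FANOVA is linear and $C$-stable, and for every $S$,
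\[
\M(\mL^{\mathrm{temp}},S,\eta)\le(1+o(1))\,2^{|S|}\cdot2\tanh(\alpha\eta/4).
\]
\end{theorem}

The proof is in Appendix~\ref{app:discrete}.

Comparing with \eqref{eq:fanovavalue}, the best linear method has the net misattribution that FANOVA would have if the populations were at distance $\alpha\eta$. Halving the effective distance requires $C=N^{1+o(1)}$. If $C=N^{o(1)}$, there is asymptotically no gain over FANOVA.

\subsection{The continuous setting}

Theorem~\ref{thm:discrete} suggests that no finite $C$ helps when the covariates are continuous. The next result shows this for all components at once, and for any rate of decay of $\omega_\mL$.

\begin{theorem}[Stable linear decompositions reproduce FANOVA]
\label{thm:continuous}
In the continuous setting, let $\mL$ be linear and stable. Let $f$ be a model with $\|f\|_\infty\le1$, let $H,K\in\Pprod$, and let $\eps>0$. Then there are a smooth model $f'$ with $\|f'\|_\infty\le1$ and distributions $H',K'\in\Pprod$ with smooth densities such that $\rho(H',K')\le\rho(H,K)+\eps$ and
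\[
\bigl|\E_{Q'}\mL(f',P',S)-\E_Q\mF(f,P,S)\bigr|\le\eps
\qquad\text{for all $S\subseteq[d]$ and $P,Q\in\{H,K\}$.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:continuous}. It divides each axis into many cells and gives each cell a random label, which determines the values of $f'$ there. The cell probabilities are chosen so that, given either population's distribution alone, the labels on nearly all of the mass are an independent sample from that population. A linear decomposition must choose its weights without seeing the labels, and stability prevents it from concentrating those weights. It therefore computes approximately the averages in \eqref{eq:fanova}. Only smooth models are passed to $\mL$, so the proof also covers methods that differentiate the model.

\begin{corollary}[FANOVA is minimax]
\label{cor:minimax}
In the continuous setting, for every $S\subseteq[d]$ and $\eta>0$,
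\[
\min_{\mL\text{ linear and stable}}\M(\mL,S,\eta)=\M(\mF,S,\eta)=\Bigl(2\tanh\frac{\eta}{4s}\Bigr)^s,\qquad s=\max\{|S|,1\}.
\]
\end{corollary}

\begin{proof}
For $0<\eps<\eta$, Theorem~\ref{thm:continuous} gives $\M(\mL,S,\eta)\ge\M(\mF,S,\eta-\eps)-2\eps$. Let $\eps\to0$ and use Example~\ref{ex:fanova}.
\end{proof}

Among linear methods for continuous covariates, there is thus no gradual trade-off. A method either fails to be stable, or its worst case is at least as bad as that of FANOVA in every component.

\section{Can other decompositions do better?}
\label{sec:nonlinear}

\subsection{Nonlinear decompositions}

A nonlinear decomposition can choose its weights after looking at the model. For a continuous $g:\mathcal I\to\mathbb R$ and a distribution $P$ on $\mathcal I$, let $q_{g,P}(v)=\inf\{y:P(g\le y)\ge v\}$ be the quantile function. For $C\ge2^{d+1}e^2$, set $\lambda=\log(C/2^{d+1})$ and define
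\begin{equation}
\label{eq:center}
\nu_P(g)=\frac1{2\lambda}\int_{-\lambda}^{\lambda}q_{g,P}(\sigma(t))\,dt .
\end{equation}
This center averages quantiles uniformly on the log-odds scale. A change of population moves each log-odds by at most $\eta$, which has little effect on an average over a long interval.

Let $W_j^K$ replace a model by its center $\nu_{K_j}$ in coordinate $j$, with the other coordinates held fixed. Define the \emph{quantile decomposition} by
\begin{equation}
\label{eq:quant}
\mL^{\mathrm{quant}}(f,K,S)=O_d\circ\dots\circ O_1(f),\qquad
O_j(g)=\begin{cases}g-W_j^K(g),&j\in S,\\ W_j^K(g),&j\notin S.\end{cases}
\end{equation}
Removing a nonlinear center one coordinate at a time is the idea of median polish \citep{tukey}. The choice \eqref{eq:center} makes it optimal for our problem.

\begin{theorem}[Unrestricted decompositions]
\label{thm:nonlinear}
The following hold in the continuous setting, and in the discrete setting for every $N\ge2$.
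\begin{enumerate}
\item For every decomposition $\mL$, every $\delta\in(0,1)$, and every $S$ with $|S|\le1$,
\[
\M(\mL,S,\eta)\ge\frac{2\eta\,(1-\omega_\mL(\delta))}{\eta+2\log(4/\delta)}.
\]
In particular, every stable decomposition misattributes.
\item The quantile decomposition satisfies Assumption~\ref{ass:basic} and is $C$-stable. For every $S$,
\[
\M(\mL^{\mathrm{quant}},S,\eta)\le\frac{2^{|S|}\eta}{\log(C/2^{d+1})}.
\]
\item For fixed $d$ and $\eta$, as $C\to\infty$ and uniformly in $N$,
\[
\inf_{\mL\text{ $C$-stable}}\M(\mL,\emptyset,\eta)=(1+o(1))\frac{\eta}{\log C}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nonlinear}.

Stability is therefore compatible with arbitrarily small misattribution, although the required $C$ is exponential in the inverse of the tolerance. The quantile decomposition also recovers additive models. Since $\nu_P(g+a)=\nu_P(g)+a$ for constants $a$, the model $f=\sum_jf_j(x_j)$ has main effects $f_j-\nu_{K_j}(f_j)$ and no interactions.

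\begin{remark}[Dependent covariates and general perturbations]
\label{rem:dependent}
Tempered FANOVA and the quantile decomposition use only the marginals of $K$, so they are defined on all of $\mP$. The proofs of their guarantees rest on pointwise bounds. Hence their $C$-stability holds for every $K\in\mP$, and their misattribution bounds hold for all $H,K\in\mP$ with $\sum_j\rho(H_j,K_j)\le\eta$.

Each is also a composition of $d$ one-coordinate operators that are $C$-Lipschitz on $L^1(\bigotimes_jK_j)$, by \eqref{eq:dominated} and Lemma~\ref{lem:center}. So if $\kappa^{-1}\le k/\prod_jk_j\le\kappa$, both satisfy $\E_K|\mL(f,K,S)-\mL(g,K,S)|\le\kappa^2C^d\,\E_K|f-g|$ for arbitrary models $f$ and $g$.
\end{remark}

\subsection{Recentered decompositions}

In the FANOVA example of \citet{quintero2025}, the misattribution comes entirely from the constants that center the components. One might hope to avoid our lower bounds by choosing these constants differently. A \emph{recentering} of $\mL$ is any map $\widetilde\mL(f,K,S)=\mL(f,K,S)+a(f,K,S)$, where the $a(f,K,S)$ are arbitrary real numbers. It need not be linear or stable, and it need not satisfy Assumption~\ref{ass:basic}.

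\begin{proposition}[Recentering does not remove misattribution]
\label{prop:recenter}
Let $d\ge2$, and let $\widetilde\mL$ be a recentering of $\mL$.
\begin{enumerate}
\item In the continuous setting, let $\mL$ be linear and stable, and let $s=|S|\ge1$. If $s$ is even, then $\M(\widetilde\mL,S,\eta)\ge\M(\mF,S,\eta)$. If $s$ is odd and $s<d$, then
\[
\M(\widetilde\mL,S,\eta)\ge\frac12\Bigl(2\tanh\frac{\eta}{4(s+1)}\Bigr)^{s+1}.
\]
\item In either setting, let $\mL$ be $C$-stable. Then $\M(\widetilde\mL,\{j\},\eta)\ge(1-o(1))\,\eta/(2\log C)$ for every $j$ as $C\to\infty$, where the $o(1)$ term depends only on $C$ and $\eta$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:recenter}, sums misattributions around a cycle of populations so that the constants cancel.

\section{Conclusion}
\label{sec:conclusion}

Any dependence of a decomposition on the covariate distribution produces misattribution, whether the covariates are discrete or continuous. A limit on extrapolation forces such dependence, and we have determined its cost. Linear methods can reduce the cost by tempering when the covariates are discrete, but cannot improve on FANOVA when they are continuous. A nonlinear method can make the cost arbitrarily small in both settings.

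For continuous linear decompositions, our constants are exact in every component. In Theorems~\ref{thm:discrete} and~\ref{thm:nonlinear} they are asymptotically exact for the net misattribution and within a factor of two for main effects. For individual interactions, those two theorems give only upper bounds. The worst cases in Theorem~\ref{thm:continuous} oscillate rapidly, so uniform smoothness bounds on models and densities might allow linear methods to do better.

Our results concern the framework of \citet{quintero2025}, in which each population is decomposed using its own distribution. Using one pooled reference for a given pair makes \eqref{eq:delta} vanish, but a population's components then change with the population to which it is compared. Estimating the quantile decomposition from samples, and removing its dependence on the order of the covariates, are natural next steps.

\begin{thebibliography}{99}

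\bibitem[Apley and Zhu(2020)]{apley}
D.~W. Apley and J.~Zhu. Visualizing the effects of predictor variables in black box supervised learning models. \emph{Journal of the Royal Statistical Society, Series B}, 82, 2020.

\bibitem[Arguin(2007)]{arguin}
L.-P. Arguin. A dynamical characterization of Poisson-Dirichlet distributions. \emph{Electronic Communications in Probability}, 12:283--290, 2007.

\bibitem[Bilodeau et~al.(2022)]{bilodeau}
B.~Bilodeau, N.~Jaques, P.~W. Koh, and B.~Kim. Impossibility theorems for feature attribution. arXiv:2212.11870, 2022.

\bibitem[Blinder(1973)]{blinder}
A.~S. Blinder. Wage discrimination: Reduced form and structural estimates. \emph{Journal of Human Resources}, 8, 1973.

\bibitem[Borgonovo et~al.(2018)]{borgonovo}
E.~Borgonovo, M.~D. Morris, and E.~Plischke. Functional ANOVA with multiple distributions: Implications for the sensitivity analysis of computer experiments. arXiv:1801.05186, 2018.

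\bibitem[Cohen and Fausti(2023)]{cohen}
S.~N. Cohen and E.~Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

\bibitem[Epasto et~al.(2020)]{epasto}
A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 1948.

\bibitem[Hooker(2007)]{hooker}
G.~Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{Journal of Computational and Graphical Statistics}, 16, 2007.

\bibitem[Kitagawa(1955)]{kitagawa}
E.~M. Kitagawa. Components of a difference between two rates. \emph{Journal of the American Statistical Association}, 50, 1955.

\bibitem[Koh(2026)]{koh}
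H.~Koh. Model-agnostic decomposition of the difference in mean response between two groups via game-theoretic attribution with minimum-switching-distortion coupling. arXiv:2611.38556, 2026.

\bibitem[McSherry and Talwar(2007)]{mcsherry}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem[Oaxaca(1973)]{oaxaca}
R.~Oaxaca. Male-female wage differentials in urban labor markets. \emph{International Economic Review}, 14, 1973.

\bibitem[Oaxaca and Ransom(1999)]{oaxacaransom}
R.~L. Oaxaca and M.~R. Ransom. Identification in detailed wage decompositions. \emph{Review of Economics and Statistics}, 81, 1999.

\bibitem[Quintero et~al.(2025)]{quintero2025}
M.~Quintero, W.~T. Stephenson, A.~Shreekumar, and T.~Broderick. Common functional decompositions can mis-attribute differences in outcomes between populations. arXiv:2504.16864, 2025.

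\bibitem[Quintero et~al.(2026)]{quintero2026}
M.~Quintero, A.~Shreekumar, W.~T. Stephenson, and T.~Broderick. Do covariates explain why these groups differ? The choice of reference group can reverse conclusions in the Oaxaca-Blinder decomposition. arXiv:2603.29972, 2026.

\bibitem[Ruzmaikina and Aizenman(2005)]{ruzmaikina}
A.~Ruzmaikina and M.~Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. \emph{Annals of Probability}, 33, 2005.

\bibitem[Savage(1971)]{savage}
L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66, 1971.

\bibitem[Tukey(1977)]{tukey}
J.~W. Tukey. \emph{Exploratory Data Analysis}. Addison-Wesley, 1977.

\end{thebibliography}

\appendix

\section{FANOVA calculations}
\label{app:fanova}

\begin{lemma}
\label{lem:fanovastable}
Let $R$ be a product distribution with $R_j\le\kappa K_j$ for all $j$, where $\kappa\ge1$. Suppose $f,g$ take values in $[-1,1]$ and agree outside $\{x_j\in A\}$. Then
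\[
\E_K|\mF(f,R,S)-\mF(g,R,S)|\le2^{d+1}\kappa K_j(A).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:fanova} to $f-g$. The term for $U$ is at most $2\cdot\ind_A(x_j)$ in absolute value if $j\in U$, and at most $2R_j(A)$ otherwise. There are at most $2^d$ terms.
\end{proof}

Taking $R=K$ gives the stability claim in Example~\ref{ex:fanova}. For $S\ne\emptyset$ and $H,K\in\Pprod$, we have $\E_H\mF(f,H,S)=0$. Hence \eqref{eq:fanova} gives
\begin{equation}
\label{eq:fanovadelta}
\Delta(\mF,f,H,K,S)=\int f\,d\Bigl[\bigotimes_{j\in S}(H_j-K_j)\otimes K_{-S}\Bigr].
\end{equation}
The supremum over $\|f\|_\infty\le1$ is $\prod_{j\in S}\|H_j-K_j\|_1$. For $S=\emptyset$, the supremum is $\|H-K\|_1$. The upper bound in \eqref{eq:fanovavalue} follows from \eqref{eq:tanh} and the concavity of $\log\tanh$ on $(0,\infty)$.

For the lower bound, let $u:\mathcal I\to[-1,1]$ be continuous and let $p$ be a continuous positive density. The densities proportional to $pe^{au/4}$ and $pe^{-au/4}$ are at $\rho$-distance at most $a$. We can choose $u$ and $p$ so that the events $u=1$ and $u=-1$ each have probability arbitrarily close to $1/2$. The $L^1$ distance then approaches $2\tanh(a/4)$. Use this pair with $a=\eta/s$ in each coordinate of $S$, or in one coordinate if $S=\emptyset$, and take the other marginals equal.

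\section{Proof of Theorem~\ref{thm:discrete}}
\label{app:discrete}

We use two elementary facts. First, by concavity, $\tanh(ax)/\tanh x$ lies between $1$ and $a$ for all $a,x>0$. Second, the distributions with densities proportional to $k^{1-i/n}h^{i/n}$, $0\le i\le n$, join $K$ to $H$ in $n$ steps, each of length $\rho(H,K)/n$.

\subsection{The upper bound}

In \eqref{eq:temper} we have $0<\beta\le1$ and $N\tau\le1/2$. The normalizing constant of $R_j^K$ is therefore at least $\sum_ck_j(c)^\beta-N\tau\ge1/2$. If $k_j(c)^\beta>\tau$, then $k_j(c)^{\beta-1}\le\tau^{1-1/\beta}=C_1$. Hence
\begin{equation}
\label{eq:dominated}
R_j^K\le2C_1K_j,
\end{equation}
and Lemma~\ref{lem:fanovastable} shows that tempered FANOVA is $C$-stable. Linearity and Assumption~\ref{ass:basic} follow from \eqref{eq:fanova}.

Let $\rho_j=\rho(H_j,K_j)$, with $\sum_j\rho_j\le\eta$. Compare the weights
\[
a_j=(h_j^\beta-\tau)_+,\qquad
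\tilde a_j=(h_j/k_j)^\beta(k_j^\beta-\tau)_+=\bigl(h_j^\beta-\tau(h_j/k_j)^\beta\bigr)_+ .
\]
Normalizing $a_j$ gives $R_j^H$. Let $\widetilde R_j$ be the normalization of $\tilde a_j$. It has the same support as $R_j^K$, and $\rho(\widetilde R_j,R_j^K)\le\beta\rho_j$. Also $\|a_j-\tilde a_j\|_1\le N\tau(e^{\beta\rho_j}-1)$, so
\[
\|R_j^H-\widetilde R_j\|_1\le\frac{2\|a_j-\tilde a_j\|_1}{\|a_j\|_1}\le\frac{4(e^{\beta\rho_j}-1)}{\log N}.
\]
Now apply \eqref{eq:tanh} to the products of the $\widetilde R_j$ and of the $R_j^K$, and use $\sum_j(e^{\beta\rho_j}-1)\le e^{\beta\eta}-1$. For every $U\subseteq[d]$,
\[
\Bigl\|\bigotimes_{j\in U}R_j^H-\bigotimes_{j\in U}R_j^K\Bigr\|_1\le B:=2\tanh\frac{\beta\eta}4+\frac{4(e^{\beta\eta}-1)}{\log N}.
\]
By \eqref{eq:fanova}, $\|\mL^{\mathrm{temp}}(f,H,S)-\mL^{\mathrm{temp}}(f,K,S)\|_\infty\le2^{|S|}B$ whenever $\|f\|_\infty\le1$.

For fixed $\eta$, the ratio $(e^{\beta\eta}-1)/\tanh(\beta\eta/4)$ is bounded over $\beta\in(0,1]$. Moreover,
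\[
\beta=\frac{\log N+\log\log N}{\log(NC)+\log\log N-(d+2)\log2}=(1+o(1))\,\alpha
\]
uniformly in $C$. Thus $B=(1+o(1))\,2\tanh(\alpha\eta/4)$ uniformly in $C$.

\subsection{The lower bound}

\textbf{Reduction to weights.} Let $\mL$ be linear and $C$-stable, and fix $j$. Consider models that depend only on $x_j$, and product distributions whose other marginals are uniform. We identify these with functions $f$ and positive mass functions $k$ on $[N]$. Only the components $\emptyset$ and $\{j\}$ can be nonzero, so their misattributions have the same absolute value.

By linearity, $\mL(f,K,\emptyset)=\sum_cw^k(c)f(c)$ for some real weights $w^k$. Assumption~\ref{ass:basic} applied to $f=1$, and stability applied to the indicator of $c$, give
\begin{equation}
\label{eq:weights}
\sum_cw^k(c)=1,\qquad|w^k(c)|\le Ck(c).
\end{equation}
Let $M$ be the smaller of $\M(\mL,\emptyset,\eta)$ and $\M(\mL,\{j\},\eta)$. Then
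\begin{equation}
\label{eq:weightsM}
\|w^h-w^k\|_1\le M\qquad\text{whenever }\rho(h,k)\le\eta.
\end{equation}
We may assume $M\le\alpha\eta/2$, since otherwise $M\ge2\tanh(\alpha\eta/4)$ already.

Replace $w^k(c)$ by the average of $w^{k\circ\pi^{-1}}(\pi(c))$ over all permutations $\pi$ of $[N]$. This preserves \eqref{eq:weights} and \eqref{eq:weightsM}, and it makes $w^{k_0}=k_0$ for the uniform distribution $k_0$. Joining $k_0$ to $k$ in steps of length at most $\eta$ gives
\begin{equation}
\label{eq:crude}
\|w^k\|_1\le1+\frac{\alpha\eta}2\Bigl(1+\frac{\rho(k,k_0)}\eta\Bigr).
\end{equation}

\textbf{A random pair of populations.} Fix $\eps\in(0,1)$, and put
\[
\gamma=(1-\eps)\alpha,\qquad r=e^{\eta/2},\qquad q=r^{-\gamma},\qquad t=\frac{1-q}{1+q}=\tanh\frac{\gamma\eta}4 .
\]
For $c\in[N]$, let $Z_c$ be uniform on $\{0,1\}$ and let $\Pr(G_c=i)=(1-q)q^i$ for integers $i\ge0$. Take all these variables independent. Define
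\[
V_c=G_c+Z_c,\qquad k(c)\propto r^{V_c},\qquad h(c)\propto r^{G_c+1-Z_c},\qquad f(c)=2Z_c-1.
\]
Then $\rho(h,k)\le2\log r=\eta$ for every outcome.

If $V_c=0$, then $f(c)=-1$. Given $V_c=v\ge1$, the odds of $Z_c=1$ are $1/q$, so $f(c)$ has conditional mean $t$. The weights $w^k$ are bounded functions of $(V_1,\dots,V_N)$, and $(1+t)\Pr(V_c=0)=t$. Therefore
\begin{equation}
\label{eq:meanweights}
\E\sum_cw^k(c)f(c)=t-(1+t)\sum_c\E\bigl[w^k(c)\ind\{V_c=0\}\bigr]
=t\Bigl(1-\sum_c\E\bigl[w^k(c)\mid V_c=0\bigr]\Bigr).
\end{equation}

\textbf{The last sum is small.} Let $\Lambda=(NC)^{1+\eps}$, and condition on $V_c=0$. If $r^{V_{c'}}\ge\Lambda$ for some $c'\ne c$, then \eqref{eq:weights} gives $|w^k(c)|\le C/\Lambda\le N^{-1-\eps}$. Otherwise $\rho(k,k_0)\le\log\Lambda$. Since $\alpha\log\Lambda=(1+\eps)\log N$, the bound \eqref{eq:crude} then gives $|w^k(c)|\le1+\eta+\log N$.

For each $c'\neq c$,
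\[
\Pr(r^{V_{c'}}\ge\Lambda)\ge q^{\lceil\log_r\Lambda\rceil}\ge q\Lambda^{-\gamma}\ge r^{-1}N^{-1+\eps^2}.
\]
By independence, the second case has conditional probability at most $\exp(-N^{\eps^2}/(2r))$. The last sum in \eqref{eq:meanweights} is thus at most
\[
\zeta_N=N^{-\eps}+N(1+\eta+\log N)\exp\bigl(-N^{\eps^2}/(2r)\bigr),
\]
which tends to zero and does not depend on $C$.

Replacing every $Z_c$ by $1-Z_c$ preserves the joint law, exchanges $h$ and $k$, and changes the sign of $f$. Hence $\E\sum_cw^h(c)f(c)=-\E\sum_cw^k(c)f(c)$. By \eqref{eq:weightsM},
\[
M\ge\E\sum_c\bigl(w^k(c)-w^h(c)\bigr)f(c)\ge2t(1-\zeta_N).
\]
Finally, $t\ge(1-\eps)\tanh(\alpha\eta/4)$. Let $N\to\infty$ and then $\eps\to0$. \qed

\section{Proof of Theorem~\ref{thm:continuous}}
\label{app:continuous}

Throughout, $P$ and $Q$ range over $\{H,K\}$, and $\omega=\omega_\mL$. The function $\omega$ is nondecreasing and bounded by $\omega(1)<\infty$.

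\subsection{The construction}

We first round the densities. For $r>1$, let
\[
m_j^P(z)=\bigl\lfloor\log_r\bigl(p_j(z)/\min p_j\bigr)\bigr\rfloor,
\]
and let $\widehat P_j$ have density proportional to $r^{m_j^P}$. Then $\rho(\widehat P_j,P_j)\le\log r$, so $\rho(\widehat H,\widehat K)\le\rho(H,K)+2d\log r$. By \eqref{eq:fanova} and \eqref{eq:tanh}, $\E_{\widehat Q}\mF(f,\widehat P,S)\to\E_Q\mF(f,P,S)$ as $r\downarrow1$.

It therefore suffices to prove the theorem for the rounded pair, with $r$ fixed. We drop the hats, so that $p_j\propto r^{m_j^P}$ and every $m_j^P$ takes values in $\{0,\dots,J\}$ for some integer $J$. Put $\eta=\rho(H,K)$. The rounded densities need not be continuous, but $\mL$ is never evaluated at them.

Fix integers $T>2J$ and $n\ge2$. Choose disjoint nondegenerate closed intervals $I_1,\dots,I_n$ in $[0,1]$, which we call cells. Choose smooth probability densities $b_c$ supported in $I_c$. Choose smooth functions $\theta_c\ge0$ with $\sum_c\theta_c=1$ on $[0,1]$ and $\theta_c=1$ on $I_c$.

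For $j\in[d]$ and $c\in[n]$, let the label $Z_{jc}$ be uniform on $[0,1]$, and let $\Pr(G_{jc}=i)\propto r^{-i}$ for $i\in\{0,\dots,T\}$. Take all these variables independent. Define
\[
V^P_{jc}=G_{jc}+m_j^P(Z_{jc}),\qquad
\pi^P_{jc}=\frac{r^{V^P_{jc}}}{\sum_{c'}r^{V^P_{jc'}}},\qquad
p_j'=\Bigl(1-\frac1n\Bigr)\sum_c\pi^P_{jc}b_c+\frac1n .
\]
Let $P'\in\Pprod$ have marginal densities $p_j'$. For any model $g$, define the smooth model
\[
g'(x)=\sum_{c_1,\dots,c_d}g(Z_{1c_1},\dots,Z_{dc_d})\prod_{j=1}^d\theta_{c_j}(x_j).
\]
The map $g\mapsto g'$ is linear and does not increase the supremum norm. If $g$ does not depend on $x_j$, neither does $g'$.

For fixed $T$ and $n$, the pair $(H',K')$ takes finitely many values, and every model passed to $\mL$ lies in the span of the finitely many products $\prod_j\theta_{c_j}(x_j)$. Since $\mL$ is linear, all the random quantities below are measurable.

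Call cell $c$ of coordinate $j$ \emph{hidden for $P$} if $J\le V^P_{jc}\le T$, and \emph{exposed for $P$} otherwise.

\begin{lemma}
\label{lem:construction}
The construction has the following properties. Limits are taken as $n\to\infty$ with $T$ fixed.
\begin{enumerate}
\item[(a)] $\rho(H',K')\le\eta$, and $\pi^P_{jc}\le r^{T+J}/n$.
\item[(b)] For every model $g$, $\E_{Q'}g'\to\E_Qg$ in probability.
\item[(c)] Given $(V^P_{jc})_{c\le n}$, the labels $(Z_{jc})_{c\le n}$ are independent, and each label of a cell hidden for $P$ has law $P_j$.
\item[(d)] With probability tending to one,
\[
\frac1n+\sum_{c\text{ exposed for }P}\pi^P_{jc}\le\delta_T:=\frac{2J+1}{T+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ratio $\pi^H_{jc}/\pi^K_{jc}$ equals $h_j(Z_{jc})/k_j(Z_{jc})$ times a factor that does not depend on $c$. These ratios therefore lie in an interval $[a,ae^{\rho(H_j,K_j)}]$. The interval contains $1$ because both vectors sum to one, so it also contains every value of $h_j'/k_j'$. Summing over $j$ gives the first claim. The second follows from $0\le V^P_{jc}\le T+J$.

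(b) For continuous $u$ on $[0,1]$, the law of large numbers and the independence of $G_{jc}$ and $Z_{jc}$ give
\[
\sum_c\pi^Q_{jc}u(Z_{jc})\longrightarrow\frac{\int u\,r^{m_j^Q}}{\int r^{m_j^Q}}=\E_{Q_j}u .
\]
The left side differs from $\E_{Q'_j}\sum_cu(Z_{jc})\theta_c$ by at most $2\|u\|_\infty/n$. This proves the claim for products of functions of one variable. Their linear span is uniformly dense in the models, which gives the general case.

(c) The pairs $(Z_{jc},V^P_{jc})$ are independent over $c$, and
\[
\Pr(Z_{jc}\in dz,\ V^P_{jc}=v)\propto r^{-v}\,r^{m_j^P(z)}\,\ind\{0\le v-m_j^P(z)\le T\}\,dz .
\]
When $J\le v\le T$, the indicator equals one for every $z$.

(d) An exposed cell has $G_{jc}<J$ or $G_{jc}>T-J$. The product $r^i\Pr(G_{jc}=i)$ does not depend on $i$. By the law of large numbers, the total $\pi^P_j$-weight of cells with these $2J$ values of $G_{jc}$ tends to $2J/(T+1)$.
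\end{proof}

\subsection{Separating the components}

Fix $P$ and $Q$, and write $f_U=\mF(f,P,U)$. Then $f_U$ is continuous, $\|f_U\|_\infty\le2^d$, and $f'=\sum_Uf_U'$. We write $o_{\Pr}(1)$ for a term that tends to zero in probability as $n\to\infty$ with $T$ fixed.

\begin{lemma}
\label{lem:cross}
If $S\ne U$, then $|\E_{Q'}\mL(f_U',P',S)|\le2^de^\eta\,\omega(\delta_T)+o_{\Pr}(1)$.
\end{lemma}

\begin{proof}
If $S\not\subseteq U$, the component vanishes by Assumption~\ref{ass:basic}, because $f_U'$ depends only on $x_U$. Otherwise choose $j\in U\setminus S$. Let $\mathcal G$ be the $\sigma$-field generated by $(V^P_{jc})_{c\le n}$ and by all $(G_{ic},Z_{ic})$ with $i\ne j$.

The distribution $P'$ is determined by $\mathcal G$. So is the marginal $Q'_S$, because $j\notin S$. A component for $S$ depends only on $x_S$, so the linear functional
\[
\Phi(g)=\E_{Q'}\mL(g,P',S)=\E_{Q'_S}\mL(g,P',S)
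\]
is determined by $\mathcal G$. By Lemma~\ref{lem:construction}(a), $q'\le e^\eta p'$. Hence, if $g$ vanishes outside a slab of $P'$-probability at most $\delta$,
\begin{equation}
\label{eq:Phi}
|\Phi(g)|\le e^\eta\|g\|_\infty\,\omega(\delta).
\end{equation}

For $c\in[n]$ and $z\in[0,1]$, define
\[
g_{c,z}(x)=\theta_c(x_j)\sum_{(c_i)_{i\ne j}}f_U\bigl(z,(Z_{ic_i})_{i\ne j}\bigr)\prod_{i\ne j}\theta_{c_i}(x_i),
\]
where $z$ occupies coordinate $j$. Then $\Phi(f_U')=\sum_c\xi_c$, with $\xi_c=\Phi(g_{c,Z_{jc}})$.

Given $\mathcal G$, the map $z\mapsto\Phi(g_{c,z})$ is a fixed finite linear combination of sections of $f_U$. It is therefore continuous, and it has $P_j$-mean zero because $j\in U$. By Lemma~\ref{lem:construction}(c), the $\xi_c$ are conditionally independent, and those of hidden cells have conditional mean zero.

Let $a_c=\max_z|\Phi(g_{c,z})|$, attained at $z_c$. For any $A\subseteq[n]$, a suitable choice of signs gives $\sum_{c\in A}a_c=\Phi(\sum_{c\in A}\pm g_{c,z_c})$. The argument of $\Phi$ is bounded by $2^d$. It vanishes outside the slab where $\sum_{c\in A}\theta_c(x_j)>0$, and this slab has $P'$-probability at most $1/n+\sum_{c\in A}\pi^P_{jc}$. By \eqref{eq:Phi},
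\begin{equation}
\label{eq:ac}
\sum_{c\in A}a_c\le2^de^\eta\,\omega\Bigl(\frac1n+\sum_{c\in A}\pi^P_{jc}\Bigr).
\end{equation}

By Lemma~\ref{lem:construction}(d) and \eqref{eq:ac}, the exposed cells contribute at most $2^de^\eta\omega(\delta_T)$ to $|\sum_c\xi_c|$, with probability tending to one. For the hidden cells, apply \eqref{eq:ac} to $A=[n]$ and to singletons:
\[
\E\Bigl[\Bigl(\sum_{c\text{ hidden}}\xi_c\Bigr)^2\Bigm|\mathcal G\Bigr]
\le\Bigl(\sum_ca_c\Bigr)\max_ca_c
\le4^de^{2\eta}\,\omega(1)\,\omega\Bigl(\frac{1+r^{T+J}}n\Bigr).
\]
The right side is deterministic and tends to zero, so the hidden cells contribute $o_{\Pr}(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
By linearity, and because the components of $f_S'$ sum to $f_S'$,
\[
\mL(f',P',S)=f_S'+\sum_{U\ne S}\mL(f_U',P',S)-\sum_{U\ne S}\mL(f_S',P',U).
\]
Take expectations under $Q'$. Lemma~\ref{lem:construction}(b) and Lemma~\ref{lem:cross} give
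\[
\bigl|\E_{Q'}\mL(f',P',S)-\E_Q\mF(f,P,S)\bigr|\le2^{2d+1}e^\eta\,\omega(\delta_T)+o_{\Pr}(1).
\]
Choose $T$ so large that the first term is less than $\eps/2$. There are finitely many triples $(P,Q,S)$. For large $n$, all the required inequalities therefore hold together with positive probability. Any such outcome gives $f'$, $H'$ and $K'$, and Lemma~\ref{lem:construction}(a) gives the bound on $\rho(H',K')$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonlinear}}
\label{app:nonlinear}

\subsection{The lower bound}
\label{app:path}

Choose a continuous $u:\mathcal I\to[-1,1]$ and continuous probability densities $b_+,b_-$ on $\mathcal I$ such that $u=\pm1$ on the support of $b_\pm$. Let $b_0$ be the uniform density, and put
\[
p_\pm=(1-\delta)b_\pm+\frac\delta3(b_++b_-+b_0).
\]
Then $P_\pm(u\ne\pm1)\le\delta$. Both $p_+/p_-$ and $p_-/p_+$ are at most $4/\delta$, so $\rho(P_-,P_+)\le2\log(4/\delta)$. Geometric interpolation of the densities gives a path
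\begin{equation}
\label{eq:path}
P_-=P^0,P^1,\dots,P^n=P_+,\qquad n=\Bigl\lceil\frac{2\log(4/\delta)}\eta\Bigr\rceil,\qquad\rho(P^i,P^{i+1})\le\eta .
\end{equation}

Use these as the marginals of $X_j$, keep the other marginals uniform, and take $f(x)=u(x_j)$. By Assumption~\ref{ass:basic}, a constant model equals its own component for $\emptyset$. Comparing $f$ with the constants $\pm1$ shows that its component for $\emptyset$ under $P_\pm$ is within $\omega_\mL(\delta)$ of $\pm1$. Some step of the path therefore changes this component by at least $2(1-\omega_\mL(\delta))/n$.

The misattribution in component $\{j\}$ has the same absolute value, since all other components vanish. As $n\le1+2\log(4/\delta)/\eta$, part~1 follows. (It is trivial when $\omega_\mL(\delta)\ge1$.)

\subsection{The upper bound}

\begin{lemma}
\label{lem:center}
Let $\lambda\ge2$, let $g,\tilde g$ be continuous on $\mathcal I$, and let $P,Q$ have positive densities on $\mathcal I$.
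\begin{enumerate}
\item[(a)] $\nu_P(a)=a$ for constants $a$, and $|\nu_P(g)-\nu_P(\tilde g)|\le\|g-\tilde g\|_\infty$.
\item[(b)] $|\nu_P(g)-\nu_P(\tilde g)|\le e^\lambda\,\E_P|g-\tilde g|$.
\item[(c)] $|\nu_P(g)-\nu_Q(g)|\le\rho(P,Q)\|g\|_\infty/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds for each quantile, and hence for their average.

For (b), substitute $v=\sigma(t)$ in \eqref{eq:center}. The resulting weight on $q_{g,P}(v)$ is at most $(2+2\cosh\lambda)/(2\lambda)\le e^\lambda$. Moreover,
\[
\int_0^1|q_{g,P}(v)-q_{\tilde g,P}(v)|\,dv=\int_{\mathbb R}|P(g\le y)-P(\tilde g\le y)|\,dy\le\E_P|g-\tilde g| .
\]

For (c), write $\rho=\rho(P,Q)$. If $Q(g\le y)\ge\sigma(t+\rho)$, the bound on odds in Section~\ref{sec:related} gives $P(g\le y)\ge\sigma(t)$. Thus $q_{g,P}(\sigma(t))\le q_{g,Q}(\sigma(t+\rho))$, and
\[
\nu_P(g)-\nu_Q(g)\le\frac1{2\lambda}\Bigl(\int_\lambda^{\lambda+\rho}-\int_{-\lambda}^{-\lambda+\rho}\Bigr)q_{g,Q}(\sigma(t))\,dt\le\frac{\rho\|g\|_\infty}{\lambda}.
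\]
Exchanging $P$ and $Q$ completes the proof.
\end{proof}

\textbf{Assumption~\ref{ass:basic}.} By Lemma~\ref{lem:center}(a) and uniform continuity, each $O_j$ in \eqref{eq:quant} maps models to models. It fixes zero, and it never introduces dependence on a variable. The two choices of $O_d$ sum to the identity. Summing over them, then over the two choices of $O_{d-1}$, and so on, shows that the components sum to $f$.

If $j\notin S$, then $O_j$ removes all dependence on $x_j$. If $j\in S$ and $f$ does not depend on $x_j$, then neither does the input to $O_j$, so its output is zero.

\textbf{Stability.} With the other coordinates fixed, $O_i$ is Lipschitz in the supremum norm over $x_i$. The constant is $2$ if $i\in S$ and $1$ otherwise. Suppose $|f-g|\le2\cdot\ind_A(x_j)$. The operators $O_1,\dots,O_{j-1}$ act separately for each value of $x_j$, so after them the difference is at most $2^j\ind_A(x_j)$. By Lemma~\ref{lem:center}(b), after $O_j$ it is at most $2^j(\ind_A(x_j)+e^\lambda K_j(A))$. The remaining operators again act separately for each $x_j$. Hence
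\[
|\mL^{\mathrm{quant}}(f,K,S)-\mL^{\mathrm{quant}}(g,K,S)|\le2^d\bigl(\ind_A(x_j)+e^\lambda K_j(A)\bigr).
\]
The $K$-expectation of the right side is at most $2^{d+1}e^\lambda K_j(A)=CK_j(A)$.

\textbf{Misattribution.} Let $\|f\|_\infty\le1$, and replace the marginals $K_j$ by $H_j$ in \eqref{eq:quant}, one at a time. The input to $O_j$ has supremum norm at most $2^{|S\cap[j-1]|}$. By Lemma~\ref{lem:center}(c), the $j$th replacement changes the output of $O_j$ by at most $2^{|S\cap[j-1]|}\rho(H_j,K_j)/\lambda$. The later operators enlarge this change by a factor of at most $2^{|S\setminus[j]|}$. Therefore
\[
\|\mL^{\mathrm{quant}}(f,H,S)-\mL^{\mathrm{quant}}(f,K,S)\|_\infty\le\frac{2^{|S|}}\lambda\sum_j\rho(H_j,K_j),
\]
which proves part~2.

Part~3 follows from part~2 with $S=\emptyset$, and from part~1 with $\delta=1/(C\log C)$. \qed

\section{Proof of Proposition~\ref{prop:recenter}}
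\label{app:recenter}

\textbf{Part 1.} Recentering does not change the sum $\Delta(\mL,f,H,K,S)+\Delta(\mL,f,K,H,S)$. By \eqref{eq:fanovadelta}, the value of this sum for FANOVA is
\[
\int f\,d\Bigl[\bigotimes_{j\in S}(H_j-K_j)\otimes\bigl(K_{-S}+(-1)^sH_{-S}\bigr)\Bigr].
\]
Theorem~\ref{thm:continuous} approximates both terms of the sum with the same triple $(f',H',K')$. Hence, for all $H,K\in\Pprod$ with $\rho(H,K)<\eta$,
\[
2\,\M(\widetilde\mL,S,\eta)\ge\bigl\|K_{-S}+(-1)^sH_{-S}\bigr\|_1\prod_{j\in S}\|H_j-K_j\|_1,
\]
where $\|\cdot\|_1$ is the total variation norm of a signed measure. If $s$ is even, the first factor is $2$, and we divide the distance equally among the coordinates in $S$. If $s$ is odd, we divide it equally among those coordinates and one more. In both cases, the pairs in Appendix~\ref{app:fanova} give the stated bound as the distance increases to $\eta$.

\textbf{Part 2.} We may take $j=1$. Use the function $u$ and the path \eqref{eq:path} from Appendix~\ref{app:path}, with $\delta=1/(C\log^2C)$. Let $f(x)=u(x_1)u(x_2)$. Form a cycle $K^0,\dots,K^{4n}=K^0$ in $\Pprod$ by moving the first two marginals, one at a time, along
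\[
(P_-,P_+)\to(P_+,P_+)\to(P_+,P_-)\to(P_-,P_-)\to(P_-,P_+).
\]
The other marginals stay uniform, and every step has length at most $\eta$. Write $\ell_i=\mL(f,K^i,\{1\})$. The recentering constants cancel around the cycle, so
\begin{equation}
\label{eq:cycle}
\sum_{i=0}^{4n-1}\Delta(\widetilde\mL,f,K^{i+1},K^i,\{1\})=\sum_{i=0}^{4n-1}\bigl(\E_{K^{i+1}}\ell_i-\E_{K^i}\ell_i\bigr).
\end{equation}

Steps that move the second marginal contribute zero on the right, because $\ell_i$ depends only on $x_1$. On the other $2n$ steps the second marginal is $P_\pm$, and $f$ agrees with $\pm u(x_1)$ outside a slab of probability at most $\delta$. By Assumption~\ref{ass:basic}, the main effect of $\pm u(x_1)$ is that function minus a constant. By stability, $\ell_i$ is within $C\delta$ of this main effect in $L^1(K^i)$.

Since $|k^{i+1}/k^i-1|\le e^\eta$, the sum \eqref{eq:cycle} is at least
\[
2\bigl(\E_{P_+}u-\E_{P_-}u\bigr)-2ne^\eta C\delta\ \ge\ 4(1-2\delta)-2ne^\eta C\delta .
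\]
As $C\to\infty$, we have $n=(1+o(1))\,2\log C/\eta$, so this bound is $4-o(1)$. One of the $4n$ terms on the left of \eqref{eq:cycle} is therefore at least $(1-o(1))/n=(1-o(1))\,\eta/(2\log C)$. \qed

\end{document}
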